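\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\INT}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Ordinal equilibrium concepts with unique solutions under a coupled constraint}
\author{Claude}
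\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosen's normalized equilibrium is unique in strictly monotone games, but it depends on the units in which losses are measured. The normal cone selection used for quasiconvex games does not depend on units. We ask which solution concepts have both properties. More precisely, we study all concepts that test a point only through the directions of the players' gradients, can reach every feasible point, and give exactly one solution whenever the losses are quadratic with a common positive definite Hessian.

When the coupled constraint is a polytope, we prove that these concepts are exactly the Nash equilibrium outcomes of uncoupled games, obtained by writing the constraint as a Minkowski sum of sets owned by single players and of segments governed by voting committees. On an arbitrary convex body, the concepts that also treat all interior points alike are exactly those given by direct sums. A concept of our class can refine generalized Nash equilibrium only when the constraint is a Cartesian product. The classification for polytopes fails on a ball in $\R^3$, even if a continuum of committees is allowed.

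\bigskip
\noindent{\bf Keywords:} Generalized Nash Equilibrium; Ordinal Solution Concepts; Maximal Monotone Maps; Minkowski Sums

\bigskip
\noindent{\bf MSC (2020):} 91A10, 47H05, 52A20, 91B14
\end{abstract}

\section{Introduction}

Let $N=\{1,\dots,m\}$ be a set of players who must settle on a point of a \emph{convex body} $\X\subset\R^n$, that is, a compact convex set with non-empty interior. Player $\nu$ has a loss function $\theta_\nu:\R^n\to\R$. In the model of Rosen~\cite{Rosen}, $\R^n=\prod_\nu\R^{n_\nu}$ and player $\nu$ controls the block $x^\nu$. A point $\hat x\in\X$ is a \emph{generalized Nash equilibrium} if each $\hat x^\nu$ solves
\[
\min\big\{\theta_\nu(x^\nu,\hat x^{-\nu})\::\:(x^\nu,\hat x^{-\nu})\in\X\big\}.
\]
These equilibria often form a continuum. The usual way to select among them is to require that $\inner{w}{y-\hat x}\geq0$ for all $y\in\X$, with one of two choices of $w=(w^\nu)_\nu$.
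\begin{itemize}
\item If $w^\nu=\nabla_{x^\nu}\theta_\nu(\hat x)$, one obtains the \emph{normalized equilibrium}~\cite{Rosen,FFP,KS}. Rosen proved that it is unique when the field of partial gradients is strictly monotone. However, it may change when one loss function is multiplied by a positive constant.
\item If $w^\nu$ is a convex combination of unit normals to a sublevel set of $\theta_\nu(\cdot,\hat x^{-\nu})$, one obtains a selection that does not depend on how preferences are represented. This approach is due to Aussel and Dutta~\cite{AD}. Bueno, Calderon and Cotrina~\cite{BCC} used it to prove existence under quasiconvexity, without semistrictness; see also~\cite{CC}.
\end{itemize}

The result of~\cite{BCC} is thus an ordinal counterpart of Rosen's existence theorem. Our subject is the ordinal counterpart of his uniqueness theorem. We do not prescribe the form of the equilibrium condition, nor who controls which variable. We call a solution concept \emph{ordinal} if, for differentiable convex losses, whether $x$ is a solution depends only on $x$ and on the normal cones at $x$ to the players' strict sublevel sets. We call it \emph{determinate} if it gives exactly one solution to each game of the form
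\begin{equation}\label{quad}
\theta_\nu(x)=\tfrac12\inner{Ax}{x}-\inner{p_\nu}{x},\qquad \nu\in N,
\end{equation}
with $A$ symmetric positive definite and $p_\nu\in\R^n$, and if every point of $\X$ is the solution of some such game. These games are strongly monotone potential games, so we ask for uniqueness in only a small part of the class covered by Rosen's theorem. No continuity, efficiency or incentive property is assumed.

One way to obtain such a concept is to divide the constraint. Write $\X$ as a Minkowski sum
\begin{equation}\label{split}
\X=\sum_{\nu\in N}K_\nu+\sum_{c}\,[0,v_c].
\end{equation}
Let player $\nu$ choose a point of the convex set $K_\nu$, let a voting committee choose a point of each segment $[0,v_c]$, and let the outcome be the sum of the choices. We call this a \emph{splitting} of $\X$. The resulting game has no coupled constraint, and its Nash equilibrium outcomes, with the committees acting as additional players, form an ordinal determinate concept. Our main result is the converse for polytopes. In detail, we prove the following.
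\begin{itemize}
\item On a polytope, every ordinal determinate concept comes from a splitting (Theorem~\ref{main}).
\item On a Minkowski indecomposable body of dimension at least two, every ordinal determinate concept comes from fixed shares $K_\nu=\lambda_\nu\X$ (Theorem~\ref{indec}).
\item On any convex body, the ordinal determinate concepts that treat all interior points alike are exactly those that come from a splitting in which the sum is direct (Theorem~\ref{direct}).
\item On any convex body, an ordinal determinate concept that selects generalized Nash equilibria exists only if $\X$ is the product of its projections on the spaces $\R^{n_\nu}$ (Corollary~\ref{refine}). So, under a constraint that is really coupled, no other normalization of the normal cones in~\cite{AD,BCC} can restore Rosen's uniqueness theorem.
\end{itemize}
For the remaining bodies and concepts we prove a structural property (Proposition~\ref{summand}) but give no classification. Example~\ref{ball} shows that splittings do not suffice there.

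Axiomatic characterizations of Nash equilibrium, such as~\cite{PT,BB}, start from given strategy sets. Here the strategy sets are part of the conclusion. Our ordinality axiom is a version of the local independence condition of Nagahisa~\cite{Nagahisa}. Special cases of splittings are familiar from the private provision of public goods~\cite{BBV}, generalized median voting~\cite{Moulin}, issue-by-issue voting~\cite{Kramer} and pairwise stable weighted networks~\cite{BM}.

The closest earlier results come from the theory of strategy-proofness, because we show that an ordinal determinate concept induces a strategy-proof rule for linear preferences. Gibbard~\cite{Gibbard77,Gibbard78} decomposed strategy-proof lottery rules with finitely many messages into ``unilateral'' rules and ``duples'', and our Proposition~\ref{finite} is a geometric form of his idea. The case of a simplex corresponds to the random dictatorship theorem of Hylland~\cite{Hylland,DPS}. Barber\`a, Bogomolnaia and van der Stel~\cite{BBS} showed that twice continuously differentiable strategy-proof rules are mixtures of unilateral ones. Our rules need not be continuous, and Lemma~\ref{shear} takes the place of smoothness. Product structures like the one in Theorem~\ref{direct} have been derived from strategy-proofness on other domains, see for instance~\cite{BMN,Jia}.

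Section~\ref{prelim} gives the definitions and translates uniqueness into maximal monotonicity. Section~\ref{results} contains the classification theorems and their consequences.

\section{Definitions and Preliminary Results}\label{prelim}

The \emph{support function} of a non-empty compact convex set $K\subset\R^n$ is $h_K(q)=\max_{x\in K}\inner{q}{x}$. Its subdifferential $\partial h_K(q)$ is the set of maximizers. We fix a convex body $\X$ and write $h=h_\X$. The set $K$ is a \emph{summand} of $\X$ if $\X=K+L$ for some compact convex $L$, or equivalently if $h-h_K$ is convex.

A set-valued map is \emph{closed} if its graph is closed. A map $M:\R^n\tos\R^n$ is \emph{monotone} if $\inner{x-x'}{q-q'}\geq0$ whenever $x\in M(q)$ and $x'\in M(q')$. It is \emph{maximal monotone} if, in addition, it has no proper monotone extension. We use the following facts from~\cite[Chapter~12]{RW}.
\begin{itemize}
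\item (Minty's theorem) A monotone map $M$ is maximal if and only if $I+M$ is onto. In that case $A+M^{-1}$ has exactly one zero for each symmetric positive definite $A$.
\item The subdifferential of a finite convex function is maximal monotone.
\item A maximal monotone map has closed convex values, and its range contains the interior of the convex hull of its range.
\item A maximal monotone map with bounded range has non-empty values everywhere and is single-valued almost everywhere.
\end{itemize}

\begin{lemma}\label{L0}
Let $M,M'$ be maximal monotone maps with values contained in $\X$.
\begin{enumerate}
\item If $M(q_0)=\X$, then $M(q)=\partial h(q-q_0)$ for all $q$.
\item If $M(q)\cap M'(q)\neq\emptyset$ for a dense set of vectors $q$, then $M=M'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, monotonicity gives $M(q)\subset\partial h(q-q_0)$, and maximality gives equality.

For item 2, let $x\in M(q)$ and $x'\in M'(q')$. Take $r_k\to(q+q')/2$ and $y_k\in M(r_k)\cap M'(r_k)$ with $y_k\to y$. In the limit, $\inner{x-y}{q-q'}\geq0$ and $\inner{y-x'}{q-q'}\geq0$. Hence $M\cup M'$ is monotone, and so it equals both $M$ and $M'$.
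\end{proof}

Let $P=(\R^n)^N$ be the space of \emph{profiles} $p=(p_\nu)_\nu=(p_\nu,p_{-\nu})$. For $q\in\R^n$ and $\lambda\in\R^N$ we put
\[
p+q=(p_\nu+q)_\nu\qquad\text{and}\qquad\lambda\otimes q=(\lambda_\nu q)_\nu,
\]
and we define $p_{-\nu}+q$ in the same way.

A \emph{solution concept} on $\X$ is an arbitrary set-valued map $\Phi:P\tos\X$. Given differentiable convex losses, a point $x$ is a \emph{$\Phi$-solution} if
\[
x\in\Phi\big(-\nabla\theta_1(x),\dots,-\nabla\theta_m(x)\big).
\]
A \emph{quadratic game} is a family of losses of the form~\eqref{quad}. Its $\Phi$-solutions are the points $x\in\Phi(p-Ax)$. The concept $\Phi$ is
\begin{itemize}
\item \emph{ordinal} if $\Phi(\lambda_1p_1,\dots,\lambda_mp_m)=\Phi(p)$ for all $p$ and all $\lambda_1,\dots,\lambda_m>0$;
\item \emph{determinate} if every quadratic game has exactly one $\Phi$-solution, and every point of $\X$ is the $\Phi$-solution of some quadratic game;
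\item \emph{translation invariant} if each set $\Phi(p)$ contains either all the points of $\INT\X$ or none of them.
\end{itemize}
For a differentiable convex $\theta$, the normal cone at $x$ to $\{\theta<\theta(x)\}$ is the ray spanned by $\nabla\theta(x)$, or $\R^n$ if this gradient vanishes. So this definition of ordinality agrees with the one in the introduction.

\begin{example}\label{E1}
In Rosen's model, let $p^\nu_\nu$ be the block of $p_\nu$ that corresponds to $x^\nu$.
\begin{enumerate}
\item The normalized equilibrium is $\Phi(p)=\partial h(p_1^1,\dots,p_m^m)$. It is determinate.
\item The solution set $S(T,\X)$ of the variational inequality in~\cite{BCC} corresponds to
\[
\Phi(p)=\bigcup\big\{\partial h(w)\::\:w^\nu\in\partial|\cdot|(p^\nu_\nu)\text{ for all }\nu\big\}.
\]
This concept is ordinal.
\item A \emph{rights structure} assigns to each non-empty coalition $S\subset N$ a cone $V_S\subset\R^n$ of permitted moves, not necessarily closed or convex. A point $x\in\X$ is \emph{stable} if there are no $S$ and $v\in V_S$ such that $x+v\in\X$ and $\theta_\nu(x+v)<\theta_\nu(x)$ for all $\nu\in S$. Since $v$ may be shortened, for differentiable convex losses the last inequality can be replaced by $\inner{\nabla\theta_\nu(x)}{v}<0$. So stability is an ordinal and translation invariant concept. It includes generalized Nash equilibrium, strong equilibrium, weak Pareto optimality and the cores of voting games.
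\end{enumerate}
\end{example}

For a solution concept $\Phi$ and a profile $p$, define $M_p:\R^n\tos\X$ by
\[
M_p(q)=\Phi(p+q).
\]

\begin{lemma}\label{L1}
Every quadratic game has exactly one $\Phi$-solution if and only if every $M_p$ is maximal monotone.
\end{lemma}
\begin{proof}
The $\Phi$-solutions of~\eqref{quad} are the zeros of $A+M_p^{-1}$, so the condition is sufficient.

Conversely, assume that solutions exist and are unique. Suppose that $x\in M_p(q)$, $x'\in M_p(q')$ and $\inner{u}{w}>0$, where $u=x-x'$ and $w=q'-q$. The matrix
\[
A=I-\frac{uu^\top}{|u|^2}+\frac{ww^\top}{\inner uw}
\]
is symmetric positive definite and satisfies $Au=w$. Put $r=q+Ax=q'+Ax'$. Then both $x$ and $x'$ solve the quadratic game with data $A$ and $p+r$, which is impossible. Hence $M_p$ is monotone. Existence for $A=I$ gives, for each $r$, a point $x\in M_p(r-x)$. Thus $I+M_p$ is onto, and $M_p$ is maximal.
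\end{proof}

The next lemma shows that continuity follows from the other axioms.

\begin{lemma}\label{L2}
Let $\Phi$ be ordinal, and let every $M_p$ be maximal monotone.
\begin{enumerate}
\item The map $\Phi$ is closed and has non-empty compact convex values. Moreover $\Phi(p)\subset\Phi(0,p_{-\nu})\subset\Phi(0)$ for all $p$ and $\nu$.
\item If $\Phi$ is determinate, then $M_0=\partial h$, and the range of every $M_p$ contains $\INT\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The values $\Phi(p)=M_p(0)$ are non-empty, compact and convex. Let $\lambda$ have positive entries. Dividing the component of each player $\nu$ by $\lambda_\nu$, we obtain from ordinality and monotonicity that
\begin{equation}\label{rankone}
\inner{y-x}{q}\geq0\qquad\text{for all }x\in\Phi(p),\ y\in\Phi(p+\lambda\otimes q).
\end{equation}
Let $\lambda^k\in\R^N$ have $k$-th entry $2/(m+1)$ and all other entries $1/(m+1)$. These $m$ vectors form a basis, and their sum is $(1,\dots,1)$.

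Take $x'\in\Phi(p')$ and $y\in\Phi(p+q)$, and write $p-p'=\sum_k\lambda^k\otimes e^k$. Then
\[
p+q=p'+\sum_{k=1}^m\lambda^k\otimes(q+e^k).
\]
Choose points $y_0=x',y_1,\dots,y_m=y$ in the values of $\Phi$ at the successive partial sums. By~\eqref{rankone}, $\inner{y_k-y_{k-1}}{q+e^k}\geq0$. Adding these inequalities gives
\[
\inner{y-x'}{q}\geq-\diam(\X)\sum_k|e^k|.
\]
If $(p',x')$ tends to $(p,x)$, then every $e^k$ tends to $0$. So $\inner{y-x}{q}\geq0$ for all $q$ and all $y\in M_p(q)$, and maximality gives $x\in\Phi(p)$. Thus $\Phi$ is closed. The inclusions follow by letting $\varepsilon\to0$ in $\Phi(p)=\Phi(\varepsilon p_\nu,p_{-\nu})$, one player at a time.

2. Every point of $\X$ lies in some $\Phi(p)$, so $\Phi(0)=\X$. Lemma~\ref{L0} gives $M_0=\partial h$. If $h$ is differentiable at $q$, then by closedness the sets $M_p(tq)=\Phi(p/t+q)$ converge to $\{\nabla h(q)\}$ as $t\to+\infty$. Hence the closed convex hull of the range of $M_p$ is $\X$, and the range contains $\INT\X$.
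\end{proof}

Let $\Phi$ be ordinal and determinate. The set of profiles at which $\Phi$ is single-valued is Borel, because $\diam\Phi(\cdot)$ is upper semicontinuous. It has full measure by Fubini's theorem, because each $M_p$ is single-valued almost everywhere. On this set we write $\Phi(p)=\{f(p)\}$. We also define the \emph{option set} of player $\nu$ by
\[
O_\nu(p_{-\nu})=\Phi(0,p_{-\nu}).
\]

\begin{lemma}\label{L3}
Wherever $f(p)$ is defined, it maximizes $\inner{p_\nu}{\cdot}$ over $O_\nu(p_{-\nu})$, for every $\nu$.
\end{lemma}
\begin{proof}
By Lemma~\ref{L2}, $f(p)\in O_\nu(p_{-\nu})$. Let $y\in O_\nu(p_{-\nu})$ and $x_\varepsilon\in\Phi(p_\nu,p_{-\nu}+\varepsilon p_\nu)$. Apply~\eqref{rankone} at the profile $(0,p_{-\nu})$ with $q=p_\nu$, $\lambda_\nu=1$ and $\lambda_\mu=\varepsilon$ for $\mu\neq\nu$. This gives $\inner{x_\varepsilon-y}{p_\nu}\geq0$. Since $\Phi$ is closed, $x_\varepsilon\to f(p)$ as $\varepsilon\to0$.
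\end{proof}

In other words, $f$ is strategy-proof for players with linear utilities $\inner{p_\nu}{\cdot}$.

\section{Determinate Concepts and Nash Games}\label{results}

A \emph{committee} is a family $\W$ of subsets of $N$ that is closed under taking supersets, contains $N$ and does not contain $\emptyset$. A \emph{splitting} $\Gamma$ of $\X$ consists of non-empty compact convex sets $K_\nu$ and finitely many non-zero vectors $v_c$, each with a committee $\W_c$, such that~\eqref{split} holds. The splitting is \emph{direct} if the linear spans of the sets $K_\nu-K_\nu$ and the lines $\R v_c$ form a direct sum.

In the game of $\Gamma$, player $\nu$ chooses $y_\nu\in K_\nu$, committee $c$ chooses $t_c\in[0,1]$, and the outcome is $x=\sum_\nu y_\nu+\sum_ct_cv_c$. These choices form a \emph{Nash equilibrium} if
\begin{itemize}
\item no player $\nu$ can lower his loss by changing $y_\nu$;
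\item no coalition in $\W_c$ can lower the losses of all its members by raising $t_c$;
\item no coalition that meets every member of $\W_c$ can do so by reducing $t_c$.
\end{itemize}
Put $\med_c(p)=\max_{S\in\W_c}\min_{\nu\in S}\inner{p_\nu}{v_c}$. For differentiable convex losses and $p_\nu=-\nabla\theta_\nu(x)$, the second condition fails exactly when $t_c<1$ and $\med_c(p)>0$. The third fails exactly when $t_c>0$ and $\med_c(p)<0$. So the equilibrium outcomes are the solutions of the concept
\begin{equation}\label{PhiG}
\Phi_\Gamma(p)=\sum_{\nu\in N}\partial h_{K_\nu}(p_\nu)+\sum_c\Big(\argmax_{0\leq t\leq1}\ t\med_c(p)\Big)v_c .
\end{equation}

\begin{proposition}\label{suff}
For every splitting $\Gamma$ of a convex body, $\Phi_\Gamma$ is ordinal and determinate. If $\Gamma$ is direct, then $\Phi_\Gamma$ is also translation invariant.
\end{proposition}
\begin{proof}
Positive rescalings change neither $\partial h_{K_\nu}(p_\nu)$ nor the sign of $\med_c(p)$, so $\Phi_\Gamma$ is ordinal. Since $\med_c(p+q)=\med_c(p)+\inner{q}{v_c}$, the map $M_p$ is the subdifferential of the finite convex function
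\[
q\mapsto\sum_\nu h_{K_\nu}(p_\nu+q)+\sum_c\max\big\{0,\ \med_c(p)+\inner{q}{v_c}\big\}.
\]
By Lemma~\ref{L1}, every quadratic game has exactly one solution. As $\Phi_\Gamma(0)=\X$, each $x\in\X$ solves the game with $A=I$ and $p_\nu=x$ for all $\nu$.

Let $\Gamma$ be direct. An interior point of $\X$ then has a unique decomposition, whose terms lie in the relative interiors of the summands. It belongs to $\Phi_\Gamma(p)$ if and only if each $p_\nu$ is orthogonal to $K_\nu-K_\nu$ and each $\med_c(p)$ is zero. This condition does not involve the point.
\end{proof}

We turn to the converse. Until Theorem~\ref{main}, $\Phi$ is a fixed ordinal determinate concept. Write $\partial_{\nu,j}$ for the derivative with respect to the $j$-th coordinate $p_{\nu,j}$ of $p_\nu$, and consider the matrix of distributions on $P$
\[
H_\nu=(\partial_{\nu,j}f_i)_{i,j}.
\]
By Lemma~\ref{L3}, for almost every $p_{-\nu}$,
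\begin{equation}\label{grad}
f(\cdot,p_{-\nu})=\nabla h_{O_\nu(p_{-\nu})}\quad\text{almost everywhere}.
\end{equation}
Hence $H_\nu$ is symmetric and positive semidefinite. The latter means that $H^d_\nu:=d^\top H_\nu d$ is a non-negative distribution for each $d\in\R^n$. Since $f$ is homogeneous of degree zero in $p_\nu$, Euler's identity gives $H_\nu p_\nu=0$.

\begin{lemma}\label{shear}
If $\mu\neq\nu$, then $\sum_kp_{\nu,k}\,\partial_{\mu,k}H_\nu=0$. Thus $H_\nu$ is invariant under the shears of $P$ that replace $p_\mu$ by $p_\mu+tp_\nu$, $t\in\R$.
\end{lemma}
\begin{proof}
We use in turn the symmetry of $H_\mu$, the symmetry of $H_\nu$ and Euler's identity:
\[
\sum_kp_{\nu,k}\,\partial_{\mu,k}\partial_{\nu,j}f_i
=\partial_{\mu,i}\sum_kp_{\nu,k}\,\partial_{\nu,j}f_k
=\partial_{\mu,i}\sum_kp_{\nu,k}\,\partial_{\nu,k}f_j=0.
\]
The shears are the flow of the vector field $\sum_kp_{\nu,k}\partial_{\mu,k}$, and they preserve volume.
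\end{proof}

A long shear followed by a rescaling brings all the rivals close to $p_\nu$. We can therefore compare any profile with a unanimous one, where $\Phi$ is known.

\begin{proposition}\label{summand}
For every convex body $\X$, every $\nu$ and almost every $p_{-\nu}$, the option set $O_\nu(p_{-\nu})$ is a summand of $\X$.
\end{proposition}
\begin{proof}
If $m=1$, the option set is $\X$. Let $m\geq2$. Fix $d\in\R^n$ and non-negative test functions $\alpha$ on $\R^n$ and $\beta$ on $(\R^n)^{N\setminus\{\nu\}}$, with $\int\beta=1$. For $t>0$ put
\[
\varphi(p)=\alpha(p_\nu)\beta(p_{-\nu}),\qquad
\varphi_t(p)=\alpha(p_\nu)\,t^{n(m-1)}\beta\big(t(p_{-\nu}-p_\nu)\big).
\]
The distribution $H^d_\nu$ is invariant under the shears of Lemma~\ref{shear}. By ordinality it is also invariant under dilations of $p_{-\nu}$. Hence $H^d_\nu[\varphi]=H_\nu^d[\varphi_t]$.

All the $H^d_\mu$ are non-negative, and their sum is the derivative of $\inner fd$ in the direction $(d,\dots,d)$. The factor of $\varphi_t$ that contains $\beta$ is constant in this direction. Therefore
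\[
H^d_\nu[\varphi]\leq\sum_{\mu\in N}H^d_\mu[\varphi_t]
=-\iint\inner{f(q,\,w/t+q)}{d}\,\partial_d\alpha(q)\,\beta(w)\,dq\,dw .
\]
Let $t\to+\infty$ along a sequence. By Lemma~\ref{L2}, $f(q,w/t+q)\to\nabla h(q)$ for almost every $(q,w)$. So the right-hand side tends to $\int h\,\partial_d^2\alpha$. Computing the left-hand side from~\eqref{grad}, we obtain
\[
\int\beta(w)\int\big(h-h_{O_\nu(w)}\big)(q)\,\partial_d^2\alpha(q)\,dq\,dw\geq0.
\]
As $\beta$ is arbitrary, the inner integral is non-negative for almost every $w$. Now let $d$ run over the rational vectors, and let $\alpha$ run over the rational translates of a sequence of mollifiers. For almost every $w$, all the corresponding mollifications of $h-h_{O_\nu(w)}$ are convex. Hence so is $h-h_{O_\nu(w)}$.
\end{proof}

\begin{proposition}\label{finite}
If $\X$ is a polytope, then $\Phi=\Phi_\Gamma$ for some splitting $\Gamma$ of $\X$.
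\end{proposition}
\begin{proof}
\emph{Step 1: reduction to finitely many values.} Choose a finite set $U$ of pairwise non-parallel unit vectors such that every edge of $\X$ is parallel to one of them. A \emph{chamber} is a component of $\R^n\setminus\bigcup_{u\in U}u^\perp$. The function $h$ is linear on each chamber. The same holds for the support function of any summand, because two convex functions with a linear sum are affine.

By~\eqref{grad} and Proposition~\ref{summand}, all first derivatives of $f$ vanish on each product of chambers $C=\prod_\nu C_\nu$. So $f$ equals a constant $\phi(C)$ almost everywhere on $C$. By closedness,
\begin{equation}\label{cell}
\phi(C)\in\Phi(p)\qquad\text{for all }p\in C.
\end{equation}

\emph{Step 2: the jumps.} A \emph{$u$-step} is a pair $e=(C^-,C^+)$ of chambers with a common facet in $u^\perp$, where $\inner{u}{\cdot}>0$ on $C^+$. By~\eqref{grad}, $\phi(\cdot,C_{-\nu})$ lists the gradients of a convex function that is linear on each chamber. Hence
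\[
\phi(C^+,C_{-\nu})-\phi(C^-,C_{-\nu})=\ell_\nu(e;C_{-\nu})\,u,\qquad\text{with }\ell_\nu(e;C_{-\nu})\geq0.
\]
Let $\mu\neq\nu$, and let $e'=(D^-,D^+)$ be a $u'$-step of player $\mu$. Keep the chambers of the other players fixed and omit them from the notation. Computing the mixed difference of $\phi$ in both orders gives
\begin{equation}\label{mixed}
\big[\ell_\nu(e;D^+)-\ell_\nu(e;D^-)\big]u=\big[\ell_\mu(e';C^+)-\ell_\mu(e';C^-)\big]u'.
\end{equation}
If $u'\neq u$, both brackets vanish. Any two chambers on the same side of $u^\perp$ are joined by a segment that crosses the other hyperplanes one at a time. So $\ell_\nu(e;C_{-\nu})$ depends on $C_{-\nu}$ only through the set $S$ of rivals whose chambers lie on the positive side of $u^\perp$. We write it as $\ell_\nu(e;S)$.

If $u'=u$, equation~\eqref{mixed} reads
\[
\ell_\nu(e;S\cup\{\mu\})-\ell_\nu(e;S)=\ell_\mu(e';S\cup\{\nu\})-\ell_\mu(e';S),\qquad \mu,\nu\notin S.
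\]
The right-hand side does not depend on $e$. Thus the functions $\ell_\nu(e;\cdot)$, for the various $u$-steps $e$, differ by constants. Put $k_\nu(e)=\min_S\ell_\nu(e;S)\geq0$. Then $\ell_\nu(e;S)-k_\nu(e)$ is non-negative and is the same for all $u$-steps $e$.

\emph{Step 3: the committees.} For $u\in U$ fix a $u$-step $e_0=(C_0^-,C_0^+)$. Let $C^S$ be the product of chambers with factor $C^+_0$ for the players in $S$ and $C^-_0$ for the others. Define
\[
w_u(S)=\inner{\phi(C^S)-\phi(C^\emptyset)}{u}-\sum_{\nu\in S}k_\nu(e_0).
\]
Then $w_u(\emptyset)=0$. By Step 2, for $\nu\notin S$ and every $u$-step $e$,
\begin{equation}\label{increments}
w_u(S\cup\{\nu\})-w_u(S)=\ell_\nu(e;S)-k_\nu(e)\geq0.
\end{equation}
Let $0=t_0<t_1<\dots<t_s$ be the values of $w_u$. For $j=1,\dots,s$ introduce the vector $(t_j-t_{j-1})u$ with the committee $\{S:w_u(S)\geq t_j\}$. Do this for every $u\in U$. For $p\in C$, the committee terms of~\eqref{PhiG} then add up to $\sum_uw_u(S_u(C))u$, where $S_u(C)$ is the set of players whose chambers lie on the positive side of $u^\perp$.

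\emph{Step 4: the strategy sets.} Put $g(C)=\phi(C)-\sum_uw_u(S_u(C))u$. By~\eqref{increments}, a $u$-step $e$ of player $\nu$ changes $g$ by $k_\nu(e)u$, whatever the chambers of the rivals are. Hence $g(C)=\sum_\nu g_\nu(C_\nu)$, where $g_\nu$ changes by $k_\nu(e)u$ along $e$. Let $K_\nu$ be the convex hull of the values of $g_\nu$.

Take $q\in C_\nu$, and go from $q$ to any other chamber along a generic segment. Each hyperplane that is met is crossed away from $q$, so $\inner{q}{g_\nu}$ never increases. Therefore $g_\nu(C_\nu)\in\partial h_{K_\nu}(q)$. With $\Phi_\Gamma$ defined by~\eqref{PhiG}, we have shown that
\begin{equation}\label{cell2}
\phi(C)\in\Phi_\Gamma(p)\qquad\text{for all }p\in C.
\end{equation}

\emph{Step 5: conclusion.} Apply~\eqref{cell} and~\eqref{cell2} to $p=(q,\dots,q)$, with $q$ in a chamber. The point $\phi(C)$ maximizes $\inner{q}{\cdot}$ both over $\X$ and over $\sum_\nu K_\nu+\sum_c[0,v_c]$. So these two sets have the same support function, and $\Gamma$ is a splitting of $\X$.

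Finally, fix any $p$. For $q$ outside finitely many affine hyperplanes, $p+q$ lies in a product of chambers, and so $\Phi(p+q)$ meets $\Phi_\Gamma(p+q)$. Both maps of $q$ are maximal monotone, by Lemma~\ref{L1} and Proposition~\ref{suff}. Lemma~\ref{L0} shows that they are equal.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\X$ be a polytope with non-empty interior. A solution concept on $\X$ is ordinal and determinate if and only if it is the Nash equilibrium concept $\Phi_\Gamma$ of a splitting $\Gamma$ of $\X$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{suff} and~\ref{finite}.
\end{proof}

A convex body $\X$ is \emph{indecomposable} if all its summands have the form $\lambda\X+z$ with $\lambda\geq0$. Simplices are indecomposable. For $n\geq3$, so are most convex bodies in the sense of Baire category~\cite[Section~3.2]{Schneider}.

\begin{theorem}\label{indec}
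Let $n\geq2$ and let $\X$ be an indecomposable convex body. The ordinal determinate concepts on $\X$ are exactly
\[
\Phi(p)=\sum_{\nu\in N}\lambda_\nu\,\partial h(p_\nu),\qquad\text{with }\lambda_\nu\geq0\text{ and }\sum_\nu\lambda_\nu=1.
\]
\end{theorem}
\begin{proof}
These concepts come from the splittings $K_\nu=\lambda_\nu\X$. Conversely, let $\Phi$ be ordinal and determinate. By Proposition~\ref{summand} and~\eqref{grad},
\[
H_\nu=\lambda_\nu(p_{-\nu})\,D^2h(p_\nu),\qquad\text{where }\lambda_\nu(p_{-\nu})=\frac{\diam O_\nu(p_{-\nu})}{\diam\X}.
\]
Take the trace in Lemma~\ref{shear} and integrate in $p_\nu$ against a test function $\alpha$. For $\mu\neq\nu$ this gives
\[
\sum_k\xi_k\,\partial_{\mu,k}\lambda_\nu=0,\qquad\text{where }\xi=\int q\,\alpha(q)\,\Delta h(dq).
\]
The vectors $\xi$ span $\R^n$. Otherwise the measure $\Delta h$ would be carried by a hyperplane, the convex function $h$ would be linear on each side of it, and $\X$ would be contained in a segment. So each $\lambda_\nu$ is almost everywhere constant.

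It follows that $f(p)=z+\sum_\nu\lambda_\nu\nabla h(p_\nu)$ almost everywhere, for a fixed $z$. By closedness, this point lies in $\Phi(p)$ whenever $h$ is differentiable at every $p_\nu$. Unanimous profiles give $\sum_\nu\lambda_\nu=1$ and $z=0$. Item 2 of Lemma~\ref{L0}, applied to each $M_p$, ends the proof.
\end{proof}

For instance, let $\X=\{x\geq0:\sum_ix_i\leq1\}$ describe one resource with at least two uses. The only ordinal way to obtain determinacy is to give each player a fixed fraction of the resource, to be allocated as he wishes.

The next theorem holds for all convex bodies.

\begin{theorem}\label{direct}
A solution concept on a convex body $\X$ is ordinal, determinate and translation invariant if and only if it equals $\Phi_\Gamma$ for a direct splitting $\Gamma$ of $\X$.
\end{theorem}
\begin{proof}
Sufficiency is in Proposition~\ref{suff}. Let $\Phi$ have the three properties.

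\emph{Step 1: aggregation of the gradients.} By Lemma~\ref{L2} and translation invariance, $M_p^{-1}(x)$ is the same non-empty set for all $x\in\INT\X$. By monotonicity it is a single point, which we call $-F(p)$. Then $M_p(-F(p))=\X$, and Lemma~\ref{L0} gives
\begin{equation}\label{F}
\Phi(p)=\partial h(F(p)),\qquad F(p+q)=F(p)+q,\qquad F(0)=0.
\end{equation}

\emph{Step 2: regularity of $F$.} Let $\rho$ be the standard Gaussian density and put $\tilde h=h*\rho$. The functions $\tilde h-h$, $\nabla\tilde h$ and $D^2\tilde h$ are bounded. Since $\X$ has interior points, $\partial^2_dh$ is a non-zero non-negative measure for each $d\neq0$. So $D^2\tilde h$ is everywhere positive definite, and $\nabla\tilde h$ is a diffeomorphism onto an open set. By~\eqref{F},
\[
\tilde f(p):=\int f(p+q)\rho(q)\,dq=\nabla\tilde h(F(p))\qquad\text{for every }p.
\]
This function is continuous, by closedness of $\Phi$ and dominated convergence.

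As $\tilde f$ is an average of translates of $f$, its distributional Jacobians $D_\nu\tilde f$ with respect to $p_\nu$ are symmetric and positive semidefinite. Their sum is the bounded function $D^2\tilde h\circ F$, so each of them is bounded. Thus $\tilde f$ is Lipschitz and $F$ is locally Lipschitz.

Put $B_\nu=D_\nu F$. Almost everywhere, $D_\nu\tilde f=(D^2\tilde h\circ F)B_\nu$. Replacing $p$ by $p+q$ translates $F(p)$ and does not change $B_\nu(p)$. By Fubini's theorem and the continuity of $D^2\tilde h$, for almost every $p$,
\begin{equation}\label{sym}
D^2\tilde h(r)B_\nu(p)\text{ is symmetric positive semidefinite for all }r\in\R^n.
\end{equation}

\emph{Step 3: the factors of $\X$.} Make a linear change of coordinates $x\mapsto Lx$, $p_\nu\mapsto L^{-\top}p_\nu$, carrying $\tilde h$ along, so that $D^2\tilde h(0)=I$. Let $\mathcal B$ be the set of matrices $B$ such that $D^2\tilde h(r)B$ is symmetric for all $r$. Each $B\in\mathcal B$ is symmetric and commutes with every $D^2\tilde h(r)$.

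We claim that any $B,B'\in\mathcal B$ commute. The matrix $J=BB'-B'B$ is skew-symmetric and commutes with every $D^2\tilde h(r)$. So the bounded map $\xi(r)=J(\nabla\tilde h(r)-\nabla\tilde h(0))$ has a skew-symmetric Jacobian. It follows that $\inner{\xi(r)-\xi(r')}{r-r'}=0$ for all $r,r'$, and hence
\[
\inner{\xi(r)}{r'}=-\inner{\xi(r')}{r}.
\]
The left-hand side is linear in $r'$ and the right-hand side is bounded in $r'$. So $\xi=0$, and $J=D\xi(0)=0$.

Let $E_1,\dots,E_s$ be the joint eigenspaces of $\mathcal B$, and write $r^b$ for the orthogonal projection of $r$ on $E_b$. Every $D^2\tilde h(r)$ preserves each $E_b$, so $\tilde h(r)-\sum_b\tilde h(r^b)$ is constant. Since $\tilde h-h$ is bounded and $h$ is positively homogeneous, $h(r)=\sum_bh(r^b)$. Thus $\X$ is the direct sum of its projections $\X_b\subset E_b$, and
\begin{equation}\label{blocks}
\Phi(p)=\sum_b\partial h_{\X_b}\big(F(p)^b\big).
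\end{equation}
Take an orthonormal basis adapted to $E_1,\dots,E_s$. By~\eqref{sym}, $B_\nu(p)$ is almost everywhere a diagonal matrix with non-negative entries, and the entries within each block are equal. Hence each coordinate $F_i$ is a non-decreasing function of $(p_{\nu,i})_\nu$ alone.

\emph{Step 4: factors of dimension at least two.} Let $i\neq j$ be coordinates in $E_b$. The derivatives $\partial_{\nu,i}F_i$ and $\partial_{\nu,j}F_j$ agree almost everywhere and depend on disjoint sets of variables. So they equal a constant $\lambda_\nu$. By~\eqref{F}, $F(p)^b=\sum_\nu\lambda_\nu p_\nu^b$ with $\sum_\nu\lambda_\nu=1$.

By~\eqref{blocks}, $F(p)^b=0$ if and only if $\Phi(p)$ projects onto the whole of $\X_b$. This condition is therefore invariant under separate positive rescalings of the $p_\nu$, which forces all the $\lambda_\nu$ but one to vanish. We assign $\X_b$ to the player with $\lambda_\nu=1$.

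\emph{Step 5: factors of dimension one.} Let $E_b$ be the $i$-th axis, and regard $F_i$ as a function of $\sigma=(p_{\nu,i})_\nu\in\R^N$. By~\eqref{blocks} and ordinality, the sign of $F_i(\sigma)$ depends only on the signs of the $\sigma_\nu$. Let $\W$ consist of the sets $S$ such that $F_i(\sigma)>0$ when $\sigma$ is positive on $S$ and negative elsewhere. This is a committee, because $F_i$ is non-decreasing and $F_i(t,\dots,t)=t$.

If $t$ differs from every $\sigma_\nu$, then~\eqref{F} shows that $F_i(\sigma)>t$ if and only if $\{\nu:\sigma_\nu>t\}\in\W$. Hence $F_i(\sigma)=\max_{S\in\W}\min_{\nu\in S}\sigma_\nu$. Write $\X_b=z_b+[0,v_b]$, with $v_b$ pointing in the positive direction. We assign $[0,v_b]$ to $\W$ and the point $z_b$ to player $1$.

Let $K_\nu$ be the sum of the sets assigned to $\nu$, or $\{0\}$ if there are none. This is a direct splitting, and~\eqref{blocks} becomes~\eqref{PhiG}.
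\end{proof}

\begin{corollary}\label{rights}
Suppose that a rights structure on a convex body $\X$ has exactly one stable point in every quadratic game. Then there is a direct splitting $\Gamma$ of $\X$ such that, for all differentiable convex losses, the stable points are the Nash equilibrium outcomes of $\Gamma$. If moreover $n\geq2$ and $\X$ is not a direct sum of two convex sets of positive dimension, then the stable points are the minimizers over $\X$ of the loss of one fixed player.
\end{corollary}
\begin{proof}
A point that minimizes all the losses is stable. So stability is determinate, and by Example~\ref{E1} we may apply Theorem~\ref{direct}.
\end{proof}

We now return to Rosen's model.

\begin{corollary}\label{refine}
Let $\X\subset\prod_\nu\R^{n_\nu}$ be a convex body. The following are equivalent.
\begin{enumerate}
\item Some ordinal determinate concept selects a generalized Nash equilibrium in every quadratic game.
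\item The set $\X$ is the product of its projections on the spaces $\R^{n_\nu}$.
\end{enumerate}
If they fail, the set $S(T,\X)$ of~\cite{BCC} has at least two points in some quadratic game.
\end{corollary}
\begin{proof}
If item 2 holds, the ordinary Nash equilibrium satisfies item 1, by Proposition~\ref{suff}.

Let $\Phi$ be as in item 1, and put $F(p)=(p^1_1,\dots,p^m_m)$. A point $x\in\Phi(p)$ solves the quadratic game with data $I$ and $p+x$, so it is a generalized Nash equilibrium of that game. If $x$ is an interior point, this forces $F(p)=0$. Since the range of $M_p$ contains $\INT\X$, we obtain $M_p(-F(p))=\X$. Thus $\Phi(p)=\partial h(F(p))$, by Lemma~\ref{L0}.

The inclusions of Lemma~\ref{L2} now give $\partial h(r)\subset\partial h(r^\nu,0)$ for all $r$ and $\nu$. Evaluating at a point of $\partial h(r)$, we find $h(r)=\sum_\nu h(r^\nu,0)$. This is item 2.

The concept that defines $S(T,\X)$ is ordinal and has $\Phi(0)=\X$. In every quadratic game its solution set is a non-empty set of generalized Nash equilibria~\cite[Propositions~3.3 and~3.4]{BCC}. If this set were always a singleton, item 1 would hold.
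\end{proof}

\begin{remark}
The matrix $A$ in~\eqref{quad} must be allowed to vary. For $A=I$, the set $S(T,\X)$ consists of the minimizers of $\sum_\nu|x^\nu-p^\nu_\nu|$ over $\X$. This is always a single point when $\X$ is strictly convex.
\end{remark}

\begin{remark}
Uniqueness in quadratic games implies existence for quasiconvex losses. Let $\Phi$ be ordinal and determinate, and let each $\theta_\nu$ be continuous and quasiconvex on $\R^n$. Let $D_\nu(x)$ be the convex hull of the unit normals at $x$ to $\{\theta_\nu<\theta_\nu(x)\}$. This map is closed with non-empty convex values, by~\cite[Proposition~3.2]{BCC} applied to one player. By Lemma~\ref{L2}, Kakutani's theorem applies to $(x,p)\mapsto\Phi(p)\times\prod_\nu(-D_\nu(x))$. So there are $x$ and $p$ with $x\in\Phi(p)$ and $-p_\nu\in D_\nu(x)$ for all $\nu$.
\end{remark}

Our last example shows that Theorem~\ref{main} does not extend to all convex bodies, even if the finite sum of segments in~\eqref{split} is replaced by an integral.

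\begin{example}\label{ball}
Let $m=2$, and let $\X\subset\R^3$ be the ball of radius $2$ about the origin. On the unit sphere $\mathbb S$ put
\[
\gamma(v)=\delta\sqrt k\;v_1v_2v_3^2\,\sin(kv_3).
\]
This function is odd, and $\int_{\mathbb S}\gamma(v)v\,dv=0$ by reflection in the first two coordinates.

A great circle can be parametrized by arc length so that $v_3=a\cos s$, with $0\leq a\leq1$. By van der Corput's lemma~\cite[Chapter~VIII]{Stein}, the integral of $G(s)\sin(\tau\cos s)$ over an interval of length $\pi$ is $O(\tau^{-1/2}\|G\|_{C^1})$ for $\tau>0$. Hence the matrix $\int_\sigma\gamma(v)vv^\top ds$ is $O(\delta a^{3/2})$, uniformly in $k$ and in the half great circle $\sigma$. Fix $\delta>0$ so that its operator norm is always at most $1$. Since $\int_{\mathbb S}|\gamma|$ grows like $\sqrt k$, we can then fix $k$ so that $\int_{\mathbb S}|\gamma|>8$.

Define the Lipschitz and positively homogeneous function
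\[
\psi(p)=|p_1|+|p_2|+\int_{\mathbb S}\gamma(v)\max\big\{0,\min(\inner{p_1}{v},\inner{p_2}{v})\big\}\,dv,
\]
and put $L(p)=\{v\in\mathbb S:\inner{p_1}{v}>0,\ \inner{p_2}{v}>0\}$. If $p_1,p_2\neq0$, the function $q\mapsto\psi(p+q)$ is differentiable at $0$, with gradient
\[
f(p)=\frac{p_1}{|p_1|}+\frac{p_2}{|p_2|}+\int_{L(p)}\gamma(v)v\,dv .
\]
If $p_1,p_2$ are linearly independent, then $f$ is continuously differentiable near $p$, and
\[
D_\nu f(p)=\frac1{|p_\nu|}\Big(\Pi_\nu+\int_{\sigma_\nu}\gamma(v)vv^\top ds\Big).
\]
Here $\Pi_\nu$ is the orthogonal projection on $p_\nu^\perp$, and $\sigma_\nu\subset p_\nu^\perp$ is one of the two half circles that bound $L(p)$. These matrices are positive semidefinite by the choice of $\delta$. Thus $t\mapsto\psi(p+td)$ is convex whenever $p_1,p_2,d$ are linearly independent, and by continuity it is always convex.

Let $\Phi(p)$ be the subdifferential of $q\mapsto\psi(p+q)$ at $0$. Then every $M_p$ is maximal monotone. The map $\Phi$ is ordinal: this follows from the formula for $f$ when $p_1,p_2\neq0$, and from the homogeneity of $\psi$ otherwise. The two symmetry properties of $\gamma$ give $\psi(q,q)=2|q|$, so $\Phi(0)=\X$. By item 1 of Lemma~\ref{L2}, applied in a ball that contains the range of $\Phi$, all values of $\Phi$ lie in $\X$. So $\Phi$ is an ordinal determinate concept on $\X$.

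Suppose that $\Phi$ came from a splitting with a continuum of segments. With two players there are four committees. The two dictatorial ones can be absorbed in $K_1$ and $K_2$. The committee of all non-empty coalitions on $[0,v]$ is, up to a translation, the committee $\{N\}$ on $[0,-v]$. So there would be a non-negative measure $\eta$ on $\mathbb S$ such that
\[
\X=K_1+K_2+\int_{\mathbb S}[0,v]\,\eta(dv)
\]
and, almost everywhere,
\[
f(p)=\nabla h_{K_1}(p_1)+\nabla h_{K_2}(p_2)+\int_{L(p)}v\,\eta(dv).
\]
Comparing widths in the first identity gives $\int|\inner uv|\,\eta(dv)\leq4$ for all $u\in\mathbb S$. Averaging over $u$, we find $\eta(\mathbb S)\leq8$.

Put $\omega=\gamma\,dv-\eta$. Take the alternating sum of both formulas for $f$ over the four profiles $(\pm p_1,\pm p_2)$. This gives
\[
\int_{\mathbb S}v\,\sgn\inner{p_1}{v}\,\sgn\inner{p_2}{v}\;\omega(dv)=0\qquad\text{for almost every }p.
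\]
Taking the scalar product with $p_2$ and integrating over $p_2\in\mathbb S$, we obtain $\int\sgn\inner{p_1}{v}\,\omega(dv)=0$ for almost every $p_1$. The hemispherical transform multiplies each spherical harmonic of odd degree by a non-zero constant~\cite[Section~3.4]{Groemer}, so the odd part of $\omega$ vanishes. Hence $\gamma\,dv$ is the odd part of $\eta$, and $\int|\gamma|\leq\eta(\mathbb S)\leq8$. This contradicts the choice of $k$.
\end{example}

\end{document}
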